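\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\title{A Short Convergence Proof for\\
Accelerated Gradient Temporal Difference Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accelerated gradient temporal difference learning (ATD) preconditions the TD
update with a low-rank approximation of the TD matrix. The main theorem of Pan,
White and White says that the expected update converges to a TD fixed point for
every choice of rank, and bounds the rate. Its 2016 statement is false as
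printed, and the authors have since revised it. We prove the revised theorem at
full strength, obtaining both convergence and the identity of the limit from a
single inequality. We also give a direct proof of the 2016 statement with the
necessary repairs, and a counterexample for each repair. The proofs use only
elementary linear algebra.
\end{abstract}

\section{Introduction}

Policy evaluation with linear features amounts to solving a linear system
$Aw=b$ from experience. Temporal difference (TD) learning \citep{sutton88} does
so with cheap steps, while least-squares methods spend quadratic resources to
get more from each sample. The ATD algorithm of \citet{atd} lies between the
two. Its guarantee is that a low-rank preconditioner affects the speed of the
expected update but not its limit, even when $A$ is singular.

That guarantee has two versions. The \emph{original theorem}
\citep[Theorem~1]{atd}, posted in 2016, truncates an eigendecomposition of $A$.
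Its proof rests on a general criterion for singular iterations \citep{shi}, and
its statement needs correction. The \emph{revised theorem}
\citep[Theorem~1]{atdrev} truncates the singular value decomposition (SVD), as
the algorithm does, and allows complex eigenvalues and varying step-sizes. Its
proof is the simplest correct one we know of. It consists of one argument that
finds an invariant subspace containing the error, and a second that shows the
update contracts this subspace.

In this paper we show that one argument is enough. We measure the distance to an
\emph{arbitrary} solution of $Aw=b$, and bound its decrease by one application
of the Cauchy--Schwarz inequality. A step that moves away from no solution must
be perpendicular to the solution set, so the same bound also identifies the
limit. We give (1) this proof of convergence in the revised theorem, (2) a direct
proof of the repaired original theorem, which contains the rate bounds of both
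versions, and (3) examples showing that the repairs cannot be omitted.

\section{Background and Problem Formulation}

An agent observes features $x_t\in\R^d$, rewards $R_{t+1}$ and discounts
$\gamma_{t+1}$ under a behavior policy $\mu$, and estimates the value of a target
policy by $w^\top x_t$. With $e_t$ the conventional or emphatic eligibility
trace, define the steady-state expectations
\[
A=\E_\mu[e_t(x_t-\gamma_{t+1}x_{t+1})^\top],\qquad b=\E_\mu[R_{t+1}e_t].
\]
The TD fixed points are the solutions of $Aw=b$. The expected ATD update is
\begin{equation}\label{update}
w_{t+1}=w_t+(\alpha_t G+\eta I)(b-Aw_t),
\end{equation}
where $\eta>0$ and $G$ is a generalized inverse of a rank-$k$ approximation
$\hat A$ of $A$. For $k=0$ we have $G=0$, which gives expected TD($\lambda$).

We write $\N$ for the null space of $A$, $r$ for its rank, $\dagger$ for the
Moore--Penrose inverse, and $\|\cdot\|$ for the Euclidean norm and its operator
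norm. If the system is solvable, the solution nearest to $w_0$ is
\[
w^\star=A^\dagger b+(I-A^\dagger A)w_0 .
\]
Thus the solution set is $w^\star+\N$, and $w_0-w^\star\perp\N$. For $w_0=0$ we
have $w^\star=A^\dagger b$.

\section{Convergence of ATD($\lambda$)}

We begin with the convergence claim of the revised theorem, under exactly its
hypotheses.

\begin{assumption}\label{solvable}
$b\in\range(A)$.
\end{assumption}

\begin{assumption}\label{steps}
$\alpha\in(0,2)$, and $\eta\|Ay\|^2<(2-\alpha)\,y^\top Ay$ for all $y\notin\N$.
\end{assumption}

\begin{theorem}\label{svd}
Under Assumptions~\ref{solvable} and~\ref{steps}, let $0\le k\le r$ and
$G=\hat A^\dagger$, where $\hat A=U_k\Sigma_kV_k^\top$ is a rank-$k$ truncated
SVD of $A$. For every $w_0$ and all step-sizes $\alpha_t\in[0,\alpha]$, the
iterates \eqref{update} converge geometrically to $w^\star$.
\end{theorem}

\begin{proof}
The matrix $P=GA=V_k\Sigma_k^{-1}U_k^\top A=V_kV_k^\top$ is an orthogonal
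projection. Let $\bar w$ be any solution and put $y=w_t-\bar w$. Then
$w_t-w_{t+1}=u+v$, where $u=\alpha_tPy$ and $v=\eta Ay$. Cauchy--Schwarz gives
$\frac12\|u+v\|^2\le\frac{\|u\|^2}{\alpha}+\frac{\|v\|^2}{2-\alpha}$, and so
\begin{equation}\label{descent}
\begin{aligned}
\tfrac12\|w_t-\bar w\|^2-\tfrac12\|w_{t+1}-\bar w\|^2
&=y^\top(u+v)-\tfrac12\|u+v\|^2\\
&\ge
\underbrace{y^\top u-\frac{\|u\|^2}{\alpha}}_{=\,\alpha_t(1-\alpha_t/\alpha)\|Py\|^2\,\ge\,0}
+\ \underbrace{y^\top v-\frac{\|v\|^2}{2-\alpha}}_{=:\,g(y)} .
\end{aligned}
\end{equation}
The quadratic form $g$ does not depend on $t$. It vanishes on $\N$ and is
positive elsewhere, by Assumption~\ref{steps}.

The left side of \eqref{descent} is an affine function of $\bar w$ with gradient
$w_{t+1}-w_t$. Being nonnegative on $w^\star+\N$, it is constant there, so every
step is orthogonal to $\N$. Hence $w_t-w^\star\in\N^\perp$ for all $t$. On
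$\N^\perp$ the form $g$ is positive definite, so $g(y)\ge\frac c2\|y\|^2$ there
for some $c\in(0,1)$. Taking $\bar w=w^\star$ in \eqref{descent} gives
$\|w_{t+1}-w^\star\|^2\le(1-c)\|w_t-w^\star\|^2$.
\end{proof}

The original theorem, and the rate bound in both versions, are stated in terms
of eigenvalues. The original is set among the weightings for which $A$ is
positive semi-definite and $Aw=b$ is solvable; the appendix recalls why the
on-policy and emphatic weightings qualify. Its hypotheses on the system are
Assumption~\ref{solvable} and the following two. The last is the discrete Picard
condition \citep{hansen}, which enters only the rate.

\begin{assumption}\label{diag}
$y^\top Ay\ge0$ for all $y$, and $A=Q\Lambda Q^{-1}$, where $Q$ is real with unit
columns $q_1,\dots,q_d$ and $\Lambda=\diag(\lambda_1,\dots,\lambda_d)$ with
$\lambda_1\ge\dots\ge\lambda_d$.
\end{assumption}

\begin{assumption}\label{picard}
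There is $p>1$ such that $|(Q^{-1}b)_j|\le\lambda_j^p$ for $1\le j\le r$.
\end{assumption}

Since $\lambda_j=q_j^\top Aq_j\ge0$, exactly the first $r$ eigenvalues are
positive. Let $\Lambda_k=\diag(\lambda_1,\dots,\lambda_k,0,\dots,0)$. Any $k>r$
gives the same matrix as $k=r$, so we take $k\le r$. Define
\[
\theta_j=\begin{cases}1-\alpha-\eta\lambda_j,&j\le k,\\
1-\eta\lambda_j,&j>k,\end{cases}
\qquad
\varepsilon_t=\max_{1\le j\le r}|\theta_j|^t\lambda_j^{p-1},
\]
with $\varepsilon_t=0$ if $r=0$. This $\varepsilon_t$ is the bound printed in the
original theorem.

\begin{theorem}\label{eig}
Under Assumptions~\ref{solvable} and~\ref{diag}, let
$G=Q\Lambda_k^\dagger Q^{-1}$ and $\alpha_t=\alpha>0$. If $\theta_1>-1$, the
iterates \eqref{update} converge to $w^\star$ for every $w_0$. If $w_0=0$ and
Assumption~\ref{picard} holds, then for any value of $\theta_1$,
\begin{equation}\label{rate}
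\|Q^{-1}(w_t-w^\star)\|_\infty\le\varepsilon_t,
\qquad
\|w_t-w^\star\|\le\sqrt r\,\|Q\|\,\varepsilon_t .
\end{equation}
\end{theorem}

\begin{proof}
Fix $y$. On $\N$, the affine function $z\mapsto(y+z)^\top Ay$ equals
$(y+z)^\top A(y+z)\ge0$, so it is constant there and $Ay\perp\N$. The $r$
independent vectors $q_1,\dots,q_r\in\range(A)$ therefore span $\N^\perp$, and we
can write $w_0-w^\star=\sum_{j\le r}c_jq_j$. Each update multiplies the error by
$I-\alpha GA-\eta A$, which sends $q_j$ to $\theta_jq_j$. Thus
\begin{equation}\label{exact}
w_t-w^\star=\sum_{j\le r}\theta_j^t\,c_j\,q_j .
\end{equation}
Since $\theta_1\le\theta_j<1$ for $j\le r$, this tends to zero when
$\theta_1>-1$.

\medskip\noindent\textbf{Convergence rate.}
If $w_0=0$, applying $A$ to \eqref{exact} at $t=0$ gives
$\lambda_jc_j=-(Q^{-1}b)_j$, so $|c_j|\le\lambda_j^{p-1}$. Each of the $r$
coefficients in \eqref{exact} is then at most $\varepsilon_t$ in absolute value,
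which gives both bounds.
\end{proof}

The rate claim of the revised theorem is the special case of \eqref{rate} in
which $A$ is symmetric, $Q$ is orthogonal and $V_k=[q_1,\dots,q_k]$. There
$\hat A=AV_kV_k^\top=Q\Lambda_kQ^\top$, so the two choices of $G$ agree. Also
$\|Q\|=1$, so \eqref{rate} gives the claimed bound $\sqrt r\,\varepsilon_t$.
Together with Theorem~\ref{svd}, this proves the whole revised theorem.

The proof of Theorem~\ref{svd} needs only that $GA$ is an orthogonal projection,
and its constant $c$ does not depend on $G$. The preconditioner may therefore
change at every step. For instance, the same proof applies under
Assumptions~\ref{solvable} and~\ref{steps} to the sketched preconditioners
$G_t=(S_tA)^\dagger S_t$ of \citet{sketch}, for any sequence of sketches $S_t$.

\paragraph{On earlier proofs.}
The original proof quotes the criterion of \citet{shi}, checks its three
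conditions on eigenvalues, ranks and null spaces, and then sums a matrix
geometric series for the rate. Formula \eqref{exact} replaces all of these steps.
The formula is not new in itself. \citet{atdrev} use its symmetric case for their
rate, and shifting selected eigenvalues is the principle of spectral
preconditioning \citep{carpentieri}. That $\range(A)\perp\N$ is also known
\citep{atdrev,wu}.

The closest work is the revised proof \citep{atdrev}, to which we owe
Assumption~\ref{steps} and the use of $GA=V_kV_k^\top$. It first passes through
$A+A^\top$ to show that $A$ and $A^\top$ share their null space and range, places
the range of $V_k$ in that range, and deduces that the iteration matrix preserves
it. It then sets aside the case $A=0$, writes the iteration matrix as a convex
combination of two rescaled matrices, estimates each in norm, and combines the
estimates on the unit sphere. In the proof of Theorem~\ref{svd},
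inequality~\eqref{descent} replaces the decomposition and its two estimates.
Because it holds for every solution, it also makes the whole comparison of $A$
with $A^\top$ unnecessary. Both proofs use finite dimension to get a uniform
constant.

The tools behind \eqref{descent} are standard, and our contribution is their use
here. Expanding the squared distance is the usual analysis of gradient descent,
applied to TD by \citet{bhandari}. The Cauchy--Schwarz step is the calculation
showing that a sum of cocoercive operators is cocoercive
\citep[Chapter~4]{bc}; the convex combination in the revised proof expresses the
same fact through averaged operators. The perpendicularity of the steps is a
known property of sequences that are Fej\'er monotone with respect to an affine
set \citep[Fact~2.1]{bdm}.

\section{Counterexamples to the Original Statement}

As printed, the original theorem takes $\alpha\in(0,2)$,
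$0<\eta\lambda_1\le\max(2-\alpha,\alpha)$ and
$G=(Q\Lambda_kQ^{-1})^\dagger$. It asserts convergence to $A^\dagger b$ with error
at most $\varepsilon_t$. Theorem~\ref{eig} departs from this in four ways, each
forced by an on-policy example. The first three examples have symmetric $A$ and
arise with discount zero, where $A=\E[x_tx_t^\top]$ and $b=\E[R_{t+1}x_t]$.

\paragraph{Step-sizes.}
Take $A=b=1$, $k=1$, $\alpha=3/2$, $\eta=1$ and $w_0=0$. These parameters are
allowed, but each step multiplies the error by $-3/2$. In general,
\eqref{exact} shows that $\theta_1>-1$ is necessary whenever $c_1\ne0$, so
Theorem~\ref{eig} has the largest possible range of positive step-sizes.

\paragraph{Initial weights.}
For $A=\diag(1,0)$ and $b=0$, the vector $w_0=(0,1)^\top$ never moves, although
$A^\dagger b=0$. The limit $w^\star$ equals $A^\dagger b$ exactly when
$w_0\perp\N$. This includes $w_0=0$, which the original rate argument assumes.

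\paragraph{The norm.}
Take $A=I_r$, $b=(1,\dots,1)^\top$, $k=0$, $\alpha=1$, $\eta=1/2$ and $w_0=0$.
Then $\varepsilon_t=2^{-t}$, while $\|w_t-w^\star\|=\sqrt r\,2^{-t}$. So the
printed bound fails in the Euclidean norm when $r\ge2$, and both bounds in
\eqref{rate} are attained.

\paragraph{The inverse.}
The original proof computes with $Q\Lambda_k^\dagger Q^{-1}$, as we do. This need
not be the Moore--Penrose inverse of $\hat A=Q\Lambda_kQ^{-1}$, and with the
latter the update can diverge for arbitrarily small $\eta$. Let $k=1$ and
\begin{equation}\label{example}
A=\begin{pmatrix}15&-4&-4\\0&16&1\\0&-6&11\end{pmatrix}.
\end{equation}
The eigenvalues are $15,14,13$, and $A+A^\top$ is strictly diagonally dominant
with positive diagonal, so Assumption~\ref{diag} holds. The eigenvalue $15$ has
right eigenvector $q_1=(1,0,0)^\top$ and left eigenvector $\ell=(1,4,0)^\top$,
with $\ell^\top q_1=1$. Hence $\hat A=15\,q_1\ell^\top$ and
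$\hat A^\dagger=\ell q_1^\top/255$. Since $q_1^\top A\ell=-1$, the iteration
matrix $T=I-\alpha\hat A^\dagger A-\eta A$ satisfies
\[
\tr T=3+\frac{\alpha}{255}-42\eta>3
\qquad\text{whenever }\eta<\frac{\alpha}{10710}.
\]
Then $T$ has an eigenvalue of modulus greater than one, so $T^ty$ is unbounded
for some real $y$. With $b=Ay$ and $w_0=0$, the error is $-T^ty$. Scaling $y$
down makes Assumption~\ref{picard} hold too. The appendix realizes this system
as an on-policy problem.

\section{Conclusion and future work}

Convergence of expected ATD, and the identity of its limit, follow from one bound
on the distance to an arbitrary TD fixed point. The rate bounds and the repaired
original theorem follow from writing the error in an eigenbasis. Like both
earlier versions, these results concern the expected update. They do not cover
the sampled algorithm, where $\hat A$ is estimated from data and $GA$ need not be
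an orthogonal projection. Extending \eqref{descent} to that setting is a natural
next step.

\begin{thebibliography}{99}

\bibitem[Bauschke and Combettes(2017)]{bc}
H.~H. Bauschke and P.~L. Combettes.
\emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}.
Second edition, Springer, 2017.

\bibitem[Bauschke et~al.(2015)]{bdm}
H.~H. Bauschke, M.~N. Dao and W.~M. Moursi.
On Fej\'er monotone sequences and nonexpansive mappings.
arXiv:1507.05585, 2015.

\bibitem[Bhandari et~al.(2018)]{bhandari}
J.~Bhandari, D.~Russo and R.~Singal.
A finite time analysis of temporal difference learning with linear function
approximation. arXiv:1806.02450, 2018.

\bibitem[Carpentieri et~al.(2007)]{carpentieri}
B.~Carpentieri, L.~Giraud and S.~Gratton.
Additive and multiplicative two-level spectral preconditioning for general linear
systems. \emph{SIAM J. Sci. Comput.} 29(4):1593--1612, 2007.

\bibitem[Hansen(1990)]{hansen}
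P.~C. Hansen.
The discrete Picard condition for discrete ill-posed problems.
\emph{BIT} 30, 1990.

\bibitem[Pan, Azer and White(2017)]{sketch}
Y.~Pan, E.~S. Azer and M.~White.
Effective sketching methods for value function approximation.
arXiv:1708.01298, 2017.

\bibitem[Pan, White and White(2017)]{atd}
Y.~Pan, A.~White and M.~White.
Accelerated gradient temporal difference learning.
\emph{AAAI}, 2017. First posted as arXiv:1611.09328, November 2016.

\bibitem[Pan, White and White(revised)]{atdrev}
Y.~Pan, A.~White and M.~White.
Accelerated gradient temporal difference learning.
Revised version of arXiv:1611.09328, current in January 2027.

\bibitem[Shi et~al.(2011)]{shi}
X.~Shi, Y.~Wei and W.~Zhang.
Convergence of general nonstationary iterative methods for solving singular
linear equations. \emph{SIAM J. Matrix Anal. Appl.} 32, 2011.

\bibitem[Sutton(1988)]{sutton88}
R.~S. Sutton.
Learning to predict by the methods of temporal differences.
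\emph{Machine Learning} 3(1):9--44, 1988.

\bibitem[Sutton et~al.(2016)]{etd}
R.~S. Sutton, A.~R. Mahmood and M.~White.
An emphatic approach to the problem of off-policy temporal-difference learning.
\emph{J. Mach. Learn. Res.} 17, 2016.

\bibitem[Wu et~al.(2025)]{wu}
Z.~Wu, A.~Greenwald and R.~Parr.
A unifying view of linear function approximation in off-policy reinforcement
learning through matrix splitting and preconditioning. arXiv:2501.01774, 2025.

\bibitem[Yu(2015)]{yu}
H.~Yu.
On convergence of emphatic temporal-difference learning.
arXiv:1506.02582, 2015.

\end{thebibliography}

\appendix

\section{Appendix: The on-policy and emphatic weightings}

The original proof takes semi-definiteness and solvability as known. Both follow
from the standard form of the TD system. Suppose there are finitely many states,
each with positive stationary probability, and the discounted transition matrix
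of the target policy has spectral radius below one. For the on-policy weighting,
and for the emphatic weighting with unit interest, one has $A=\Phi^\top K\Phi$ and
$b\in\range(\Phi^\top)$, where $\Phi$ is the feature matrix and $h^\top Kh>0$ for
all $h\ne0$ \citep{sutton88,etd,yu}. Hence $y^\top Ay\ge0$ for all $y$. If
$A^\top z=0$, then $(\Phi z)^\top K\Phi z=0$, so $\Phi z=0$ and $z^\top b=0$.
Therefore $b\in\range(A)$.

\section{Appendix: Specification of the last counterexample}

Consider on-policy TD(0) on undiscounted episodes. In the sum of the terms
$x_t(x_t-\gamma_{t+1}x_{t+1})^\top$, a one-state episode with feature vector $x$
contributes $xx^\top$. A two-state episode with feature vectors $(x,y)$
contributes $xx^\top-xy^\top+yy^\top$. With $f_1,f_2,f_3$ the standard basis of
$\R^3$, the contributions of the six episodes
\[
(2f_1,2f_2),\quad(2f_1,2f_3),\quad(f_2,-f_3),\quad
(\sqrt6f_3,\sqrt6f_2),\quad(\sqrt7f_1),\quad(\sqrt5f_2)
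\]
add up to the matrix \eqref{example}. Choose each new episode uniformly from these
six. Each of the ten states then has stationary probability $1/10$, so multiplying
all features by $\sqrt{10}$ makes the TD matrix exactly \eqref{example}. The
features span $\R^3$, so the rewards can be chosen to give any $b$.

\end{document}
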